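# Bandit Convex Optimization with a Single Potential

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof that a polynomial-time algorithm for bandit convex optimization has expected regret $\widetilde O(d^{3/2}\sqrt T)$. The rate is known. The contribution is the proof, which sums one potential inequality and uses no restarts, focus regions, stopping times or martingale concentration.

Our motivation is the $\widetilde O(T^{11/16}d^{3/8})$ bound stated by Mohri and Yang (2016) for Lipschitz losses. We show that **their theorem is false as stated**: it fails for their algorithm in dimension one, and no algorithm attains the rate uniformly in $T$ and $d$. Our algorithm attains that rate whenever $T\ge d^6$. It attains their second rate, $\widetilde O(T^{8/13}d^{5/3})$, for all $T$ and $d$, without smoothness.

## 1 Introduction

In bandit convex optimization (BCO), a learner repeatedly picks a point of a convex set and sees one number, the value there of a convex loss chosen by an adversary. Its regret is its total loss minus that of the best fixed point.

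Flaxman et al. [2005] obtained regret of order $T^{3/4}$ for Lipschitz losses. Mohri and Yang [2016] stated two improvements for an algorithm called OPTIMISTICBCO. Their main result, Theorem 1, is a bound of $\widetilde O(T^{11/16}d^{3/8})$ for Lipschitz losses. Their Theorem 2 is a bound of $\widetilde O(T^{8/13}d^{5/3})$ when the gradients are also Lipschitz.

Neither theorem can be proved as written (Section 3). The algorithm must be replaced, and the first rate needs a restriction on the horizon. We prove both rates for another efficient algorithm, under the same assumptions on the losses and the domain. The first holds for $T\ge d^6$, and the second holds without restriction.

These corrected statements also follow from the recent $\widetilde O(d^{3/2}\sqrt T)$ bounds of Bakhtiari et al. [2026] and He and Zhang [2026]. Those are therefore the arguments to simplify. Both algorithms restart, and Bubeck et al. [2016] asked whether focus regions and restarts are necessary. Our algorithm has neither.

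Section 2 fixes notation and proves two elementary facts. Section 3 discusses earlier work, Section 4 gives the algorithm, and Section 5 analyzes it.

## 2 Preliminaries

### 2.1 BCO scenario

Let $\mathcal K\subset\mathbb R^d$ be a convex body of diameter $D$, given with a $\nu$-self-concordant barrier. An oblivious adversary fixes convex, $L$-Lipschitz losses $f_1,\dots,f_T\colon\mathcal K\to[0,C]$. In round $t$ the learner plays $y_t\in\mathcal K$ and observes $f_t(y_t)$. The regret is
$$\mathrm{Reg}_T=\mathbb E\sum_{t=1}^Tf_t(y_t)-\min_{x\in\mathcal K}\sum_{t=1}^Tf_t(x).$$
We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, $B$ for the unit ball, and $\mathbb E_t$ for expectation given the first $t-1$ rounds.

The barrier serves only to choose coordinates. The unit ellipsoid of its Hessian, centered at its minimizer, lies in $\mathcal K$. The dilation of this ellipsoid by $\rho=\nu+2\sqrt\nu$ contains $\mathcal K$ [Nesterov, 2004, Theorem 4.2.6]. After an affine change of coordinates and division of the losses by $C$, we have, with $M=LD/C$,
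$$B\subset\mathcal K\subset\rho B,\qquad 0\le f_t\le1,\qquad f_t(x)-f_t(\theta x)\le M(1-\theta)\quad(x\in\mathcal K,\ 0\le\theta\le1).\tag{1}$$
From now on we use only convexity and (1).

### 2.2 Extending the losses

We use the radial extension of Fokkema et al. [2024], which builds on Mhammedi [2022]. Define
$$\pi(x)=\min\{\lambda\ge1:x\in\lambda\mathcal K\},\qquad w(x)=\pi(x)+M(\pi(x)-1),$$
$$F_t(x)=\pi(x)f_t\big(x/\pi(x)\big)+M(\pi(x)-1).$$
Evaluating $F_t$ takes one value of $f_t$. We assume exact arithmetic and that $\pi$ can be evaluated. By (1),
$$\max\{1,\|x\|/\rho\}\le w(x)\le(1+M)\max\{1,\|x\|\}.\tag{2}$$

**Lemma 1.** *The function $F_t$ is convex and $(1+M)$-Lipschitz on $\mathbb R^d$, and equals $f_t$ on $\mathcal K$. Moreover, $f_t(x/\pi(x))\le F_t(x)/w(x)\le1$.*

*Proof.* The function $P(x,\lambda)=\lambda f_t(x/\lambda)+M(\lambda-1)$ is a perspective plus an affine term, so it is jointly convex on the convex set $\{\lambda\ge\pi(x)\}$. For $\lambda'\ge\lambda\ge\pi(x)$, (1) gives
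$$\lambda'f_t(x/\lambda')\ge\lambda'f_t(x/\lambda)-M(\lambda'-\lambda)\ge\lambda f_t(x/\lambda)-M(\lambda'-\lambda).$$
Thus $P$ is nondecreasing in $\lambda$, and $F_t=\min_\lambda P(\cdot,\lambda)$ is convex. On $\mathcal K$ we have $\pi=1$, so $F_t=f_t$ there.

The ratio $F_t/w$ is a weighted average of $f_t(x/\pi(x))$ and $1$. In particular $0\le F_t\le w$. The difference quotients of $F_t$ along any unit-speed ray are nondecreasing, and by (2) their limit is at most $1+M$. ∎

### 2.3 The uniform distribution on the ball

Let $U$ be uniform on $B$, and put $\phi(u)=(1-\|u\|^2)/2$. Then $\mathbb E[UU^\top]=I/(d+2)$ and $\mathbb E\phi(U)=1/(d+2)$.

**Lemma 2.** *For $s>0$ and a unit vector $e$, each of the events $|e^\top U|>s$ and $\phi(U)>s/2$ has probability at most $e^{-ds^2/2}$.*

*Proof.* Both events are empty if $s\ge1$. Otherwise, the first lies in two half-balls of radius $\sqrt{1-s^2}$ centered at $\pm se$. The second lies in one ball of that radius. Each therefore has probability at most $(1-s^2)^{d/2}$. ∎

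## 3 Previous work

OPTIMISTICBCO runs optimistic follow-the-regularized-leader on moving averages of one-point gradient estimates $\widehat g_t$. The averaging comes from Dekel et al. [2015], whose bound Hu et al. [2016] showed to conflict with lower bounds for biased gradient oracles.

The proof of Lemma 6 of Mohri and Yang contains an error. It replaces $\widehat g_{t-i}$ by its conditional mean inside $\mathbb E[\widehat g_{t-i}^\top(x_{t-i}-x_t)]$, although $x_t$ depends on $\widehat g_{t-i}$. The next two results, proved in Appendix 7.2, show that the theorem cannot be repaired. Our upper bound does not use them.

**Proposition 1.** *Let $\mathcal K=[-1,1]$, with barrier $-\log(1-x^2)$, initial point $0$ and losses $f_t(x)=1+x^2$. OPTIMISTICBCO has regret $\Omega(T^{15/16})$ with the parameters of Mohri and Yang's Theorem 1. It has regret $\Omega(T^{10/13})$ with those of their Theorem 2.*

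**Proposition 2.** *Let $\mathcal K=B$ and $T\ge d^2$. Every algorithm has regret $\Omega(d\sqrt{T/\log T})$ on some sequence of affine, $1$-Lipschitz losses with values in $[0,1]$.*

At $T=d^3$, this lower bound exceeds $T^{11/16}d^{3/8}$ by a factor of order $d^{1/16}/\sqrt{\log d}$. Their step-size condition holds at this horizon for large $d$.

The correct bounds closest to ours are second-order methods, in the line of Lattimore and György [2023] and Fokkema et al. [2024].

- Bakhtiari et al. [2026] obtain $\widetilde O(d^{3/2}\sqrt T)$ with an online Newton step. They confine it to an intersection of ellipsoids, the focus region, and restart when a test certifies negative regret.
- He and Zhang [2026] give the simplest algorithm we know of with this rate. They remove the focus region and restart when an affine score crosses a threshold. They also report an earlier method of mt0-svg [2026] with the same rate, which uses constrained projections.

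Bakhtiari et al. and He and Zhang both work in epochs and feed their updates values of an unbounded extension. For general bodies, both rely on a positioning theorem that makes the spherical mean of the gauge $O(\sqrt{\log(ed)/d})$. Our proof removes these three ingredients. It has no epochs, its feedback always lies in $[0,1]$, and the position of $\mathcal K$ enters the regret only through $\log\rho$. This comparison concerns what their algorithms and theorems require, and is not a line count of their appendices.

Their conclusions are stronger in other respects. They hold with high probability, under noise and against adaptive adversaries, and the rounds of He and Zhang are cheaper than ours. We treat expected regret, as Mohri and Yang do.

## 4 Algorithm

### 4.1 Tilting and dilating

The learner keeps an invertible affine map $V$ and explores the ellipsoid $V^{-1}(\delta B)$. A gradient estimate translates this ellipsoid, and a curvature estimate reshapes it. He and Zhang [2026] use estimates of the same form, for another radial distribution, and essentially the same affine update. Similar multiplicative updates appear in natural evolution strategies [Glasmachers et al., 2010]. We add two steps.

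*Tilting.* We sample from the ellipsoid with density proportional to $w$ and use $F_t/w\in[0,1]$ as feedback. The estimates are then unbiased for $F_t/N$, where $N\ge1$ is a normalizing constant that we never compute. As a result, we need not show that the ellipsoid stays near $\mathcal K$.

*Dilating.* We accumulate the translations in a vector $p$. In each round we multiply $V$ and $p$ by a common factor $\theta<1$, chosen to keep $p$ bounded. This dilates the ellipsoid about its center.

Widening the search after sustained movement is the idea of cumulative step-size adaptation [Hansen and Ostermeier, 2001]. Here it is a gradual substitute for the restarts of Hazan and Li [2016] and Bubeck et al. [2016]. The vector $p$ resembles the slope of He and Zhang's score, and Fokkema et al. [2024] also inflate their covariance between restarts. To our knowledge, the tilting and the potential of Section 5.2 are new in this problem.

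### 4.2 Description and pseudocode

Set $\Gamma=(1+M)\rho(d+3)$, $\Lambda=\log(\Gamma T)$, and
$$s=2\sqrt{\Lambda/d},\qquad\eta=\frac{\sqrt{d/T}}{400},\qquad\tau=\eta s,\qquad\delta=\frac1{63ds},\qquad\epsilon=2000\tau^2=\frac{\Lambda}{20T}.$$
If $T<1000\,d\Lambda$, the learner always plays $0$. Its regret is then at most $T$, which is within the bound of Theorem 1. We therefore assume $T\ge1000\,d\Lambda$. With $\kappa=e^{-ds^2/2}=(\Gamma T)^{-2}$, this gives
$$\eta\le\tfrac12,\qquad\epsilon\le\tfrac12,\qquad21\tau\le1,\qquad\Lambda\ge8,\qquad\Gamma\kappa\le\frac1{dT^2}\le\frac{\eta s^2}{14}.\tag{3}$$

> **DILATEDBCO.** Start with $V_1(x)=x/\rho$ and $p_1=0$. For $t=1,\dots,T$:
>
> 1. Set $\theta_t=\min\{1-\epsilon,\ 6/\|p_t\|\}$, with $6/0=\infty$, and $(\bar V_t,\bar p_t)=(\theta_tV_t,\theta_tp_t)$.
> 2. Let $X_t(u)=\bar V_t^{-1}(\delta u)$. Draw $u_t\in B$ with density proportional to $w(X_t(u))$.
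> 3. Set $x_t=X_t(u_t)$, play $y_t=x_t/\pi(x_t)$, and compute $Y_t=F_t(x_t)/w(x_t)$.
> 4. Set $\widehat g_t=Y_tu_t$ and $\widehat G_t=Y_t\big(u_tu_t^\top-\phi(u_t)I\big)$.
> 5. Set $V_{t+1}(\cdot)=(I+\eta\widehat G_t)\bar V_t(\cdot)+21\tau\widehat g_t$ and $p_{t+1}=\bar p_t+21\tau\widehat g_t$.

By Lemma 1, $Y_t\in[0,1]$, so $\|\widehat g_t\|\le1$ and $\|\widehat G_t\|\le1$. Write $\det V$ for the determinant of the linear part of $V$. By (3), on every sample path,
$$\|\bar p_t\|\le6,\qquad\|p_t\|\le7,\qquad\theta_t\ge\tfrac12,\qquad\det V_t>0.$$
For fixed $T$, the coefficients of $V_t$ and $V_t^{-1}$ are bounded deterministically, so all expectations below are finite.

## 5 Regret guarantees

### 5.1 Main results

**Theorem 1** ($\mathcal C^{0,1}$ regret). *Let $\mathcal K\subset\mathbb R^d$ be a convex body of diameter $D$ with a $\nu$-self-concordant barrier. Let $f_1,\dots,f_T\colon\mathcal K\to[0,C]$ be convex and $L$-Lipschitz, and put $\Gamma=(1+LD/C)(\nu+2\sqrt\nu)(d+3)$. Then DILATEDBCO satisfies*
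$$\mathrm{Reg}_T\le2\cdot10^4\,C\,d^{3/2}\sqrt T\,\log(\Gamma T).$$
*In expectation, a round takes $O(\Gamma)$ evaluations of $\pi$ and $O(\Gamma d^2)$ arithmetic operations. In particular, for $T\ge d^6$,*
$$\mathrm{Reg}_T=\widetilde O\big(T^{11/16}d^{3/8}\big).$$

**Theorem 2** ($\mathcal C^{1,1}$ regret). *Under the same assumptions, and hence for losses that also have Lipschitz gradients, $\mathrm{Reg}_T=\widetilde O(T^{8/13}d^{5/3})$ for all $T$ and $d$.*

### 5.2 $\mathcal C^{0,1}$ analysis

We first bound the regret of one round in terms of the means of the two estimates. We then show that a potential pays for this bound. The four lemmas are proved in Appendix 7.1.

For $x\in\mathcal K$, let $r_t(x)=\mathbb E_t[f_t(y_t)]-f_t(x)$. Define the local loss
$$h_t(z)=F_t(X_t(z))/N_t,\qquad N_t=\mathbb E_U\,w(X_t(U)).$$

**Lemma 3** (Structural bound on true losses). *Step 2 can be carried out by rejection sampling, with no loss queries and at most $\Gamma$ trials in expectation. The function $h_t$ is convex and $\Gamma$-Lipschitz, and:*

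*(a) $\mathbb E_t[Y_t\psi(u_t)]=\mathbb E_U[h_t(U)\psi(U)]$ for every bounded measurable $\psi$;*

*(b) $r_t(x)\le\mathbb E_Uh_t(U)-h_t(\bar V_t(x)/\delta)$ for every $x\in\mathcal K$;*

*(c) $\mathbb E_t\|\widehat G_tv\|^2\le4s^2\|v\|^2$ for every $v\in\mathbb R^d$.*

The next inequality holds however far the comparator is from the ellipsoid. This is why no focus region is needed. It is a linear-growth counterpart of the regret-switching lemma of Bakhtiari et al. [2026].

**Lemma 4** (Structural bound on local losses). *Let $h\colon\mathbb R^d\to\mathbb R$ be convex and $\Gamma$-Lipschitz. Put $g=\mathbb E[h(U)U]$ and $G=\mathbb E[h(U)(UU^\top-\phi(U)I)]$. Then for every $z\in\mathbb R^d$,*
$$\frac{\mathbb Eh(U)-h(z)}{d+2}+g^\top z+\frac{\|Gz\|-\Gamma\kappa\|z\|}{s}\le3\operatorname{tr}G.$$

Fix $x\in\mathcal K$. For a state $(V,p)$, put $q=V(x)-p$ and $\ell=\sqrt{1+\|q\|^2}$. The potential is
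$$\boxed{\ \Phi(V,p)=15\,\ell+p^\top q+\tfrac12\|p\|^2-\tfrac1d\log\det V.\ }$$
Adding the same vector to $V$ and $p$ changes $\Phi$ exactly as it changes the usual potential $\frac12\|V(x)\|^2$. Yet $\Phi$ grows only linearly in $V(x)$, which matches Lemma 4. Let $\bar\ell_t$ be the value of $\ell$ at $(\bar V_t,\bar p_t)$, and let $\beta=\eta/(3d(d+2))$.

**Lemma 5** (Algorithmic bound on the dilation).
$$\Phi(\bar V_t,\bar p_t)\le\Phi(V_t,p_t)-\epsilon\bar\ell_t+17\epsilon.$$

**Lemma 6** (Algorithmic bound on the update).
$$\mathbb E_t\Phi(V_{t+1},p_{t+1})\le\Phi(\bar V_t,\bar p_t)+\epsilon\bar\ell_t-\beta r_t(x).$$

*Proof of Theorem 1.* Add Lemmas 5 and 6, so that $\epsilon\bar\ell_t$ cancels, and sum over $t$. Initially, $\Phi\le22+\log\rho$. In the final state, $\|p\|\le7$ gives
$$15\ell+p^\top q\ge8\ell\ge\|q\|+7\ge\|V_{T+1}(x)\|.$$
Let $A$ be the linear part of $V_{T+1}$, and let $R(x)=\mathbb E\sum_tr_t(x)$. Since $17\epsilon T\le\Lambda$, every $x\in\mathcal K$ satisfies
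$$\beta R(x)\le22+\log\rho+\Lambda+\mathbb E\Big[\tfrac1d\log\det A-\|V_{T+1}(x)\|\Big].\tag{4}$$

The last term of (4) controls the determinant. Put $\sigma=\frac1d\sum_i\|Ae_i\|$, where $e_1,\dots,e_d$ is the standard basis. Hadamard's inequality and the AM–GM inequality give $\frac1d\log\det A\le\log\sigma$. By the triangle inequality, the average of $\|V_{T+1}\|$ over the $2d$ points $\pm e_i\in\mathcal K$ is at least $\sigma$.

Average (4) with weight $1-1/T$ on a best fixed point and weight $1/(2dT)$ on each $\pm e_i$. Since $R(\pm e_i)\ge\mathrm{Reg}_T-T$ and $\log\sigma-\sigma/T\le\log T$,
$$\beta(\mathrm{Reg}_T-1)\le22+\log\rho+\Lambda+\log T\le5\Lambda.$$
Now use $1/\beta\le3600\,d^{3/2}\sqrt T$ and restore the factor $C$.

A round needs one matrix inversion and $O(d^2)$ operations per trial, so Lemma 3 gives the running time. Finally, $d^{3/2}T^{1/2}\le T^{11/16}d^{3/8}$ exactly when $T\ge d^6$. ∎

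### 5.3 $\mathcal C^{1,1}$ analysis

*Proof of Theorem 2.* Apply Theorem 1 and the inequality $d^{3/2}T^{1/2}\le d^{5/3}T^{8/13}$. ∎

Even the Lipschitz assumption can be dropped. For convex losses with values in $[0,1]$, take $M=\sqrt T$ and play on $\mathcal K/(1+1/M)$, suitably rescaled. Convexity along rays gives the last condition of (1) on this smaller body. Shrinking the comparator costs at most $\sqrt T$.

## 6 Conclusion

One potential inequality gives expected regret $\widetilde O(d^{3/2}\sqrt T)$ for an efficient algorithm that never restarts. This establishes Mohri and Yang's smooth-case rate in full and their Lipschitz rate for $T\ge d^6$.

Some restriction on the horizon is necessary, by Proposition 2. We do not determine the exact threshold. The $\widetilde\Omega(d^{4/3}\sqrt T)$ lower bound of Rajaraman and Han [2026], proved for noisy feedback, meets $T^{11/16}d^{3/8}$ at $T=d^{46/9}$.

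## References

- A. Bakhtiari, K. Jamieson, T. Lattimore, L. Ratliff. Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret. arXiv:2611.33531, 2026.
- S. Bubeck, R. Eldan, Y. T. Lee. Kernel-based methods for bandit convex optimization. arXiv:1607.03084, 2016.
- O. Dekel, R. Eldan, T. Koren. Bandit smooth convex optimization: improving the bias-variance tradeoff. NIPS, 2015.
- A. Flaxman, A. Kalai, H. B. McMahan. Online convex optimization in the bandit setting. SODA, 2005.
- H. Fokkema, D. van der Hoeven, T. Lattimore, J. Mayo. Online Newton method for bandit convex optimisation. arXiv:2406.06506, 2024.
- T. Glasmachers, T. Schaul, Y. Sun, D. Wierstra, J. Schmidhuber. Exponential natural evolution strategies. GECCO, 2010.
- N. Hansen, A. Ostermeier. Completely derandomized self-adaptation in evolution strategies. *Evolutionary Computation*, 2001.
- E. Hazan, Y. Li. An optimal algorithm for bandit convex optimization. arXiv:1603.04350, 2016.
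- L. He, L. Zhang. Efficient algorithms for bandit convex optimization on general convex bodies. arXiv:2612.04942, 2026.
- X. Hu, Prashanth L.A., A. György, C. Szepesvári. (Bandit) convex optimization with biased noisy gradient oracles. arXiv:1609.07087, 2016.
- T. Lattimore, A. György. A second-order method for stochastic bandit convex optimisation. COLT, 2023.
- T. Lattimore, C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- Z. Mhammedi. Efficient projection-free online convex optimization with membership oracle. COLT, 2022.
- M. Mohri, S. Yang. Optimistic bandit convex optimization. NIPS, 2016.
- mt0-svg. Optimal regret for adversarial bandit convex optimisation in polynomial time. Zenodo, 2026. Cited after He and Zhang.
- Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
- N. Rajaraman, Y. Han. The price of hidden curvature: improved lower bounds for bandit convex optimization. arXiv:2607.18652, 2026.

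## 7 Appendix

### 7.1 Proofs for the $\mathcal C^{0,1}$ analysis

*Proof of Lemma 3.* Write $X_t(u)=c+Su$. Put $m=\|c\|+\|S\|_F$ and $W=(1+M)\max\{1,m\}$. On $B$ we have $\|X_t\|\le m$, so $w\circ X_t\le W$ by (2). Also,
$$m\,\mathbb E_U\|X_t(U)\|\ge\mathbb E_U\|X_t(U)\|^2=\|c\|^2+\frac{\|S\|_F^2}{d+2}\ge\frac{m^2}{d+3},$$
where the last step is the Cauchy–Schwarz inequality. By (2) again,
$$N_t\ge\max\Big\{1,\frac m{\rho(d+3)}\Big\}\ge\frac W\Gamma.$$
Accepting a uniform point $u$ with probability $w(X_t(u))/W$ therefore takes $W/N_t\le\Gamma$ trials in expectation. By Lemma 1, $h_t$ is convex, with Lipschitz constant at most $(1+M)\|S\|/N_t\le\Gamma$.

(a) The law of $u_t$ has density $w(X_t(u))/N_t\le\Gamma$ relative to that of $U$. The factor $w$ cancels the denominator of $Y_t$.

(b) Lemma 1 and (a) give $\mathbb E_tf_t(y_t)\le\mathbb E_tY_t=\mathbb E_Uh_t(U)$. Also $h_t(\bar V_t(x)/\delta)=f_t(x)/N_t\le f_t(x)$.

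(c) Let $\|v\|=1$. Lemma 2 and the density bound show that, with probability at least $1-2\Gamma\kappa$,
$$\|\widehat G_tv\|\le|v^\top u_t|+\phi(u_t)\le3s/2.$$
In all cases $\|\widehat G_tv\|\le1$. Hence $\mathbb E_t\|\widehat G_tv\|^2\le\frac94s^2+2\Gamma\kappa\le4s^2$, by (3). ∎

*Proof of Lemma 4.* Put $n=d+2$ and omit the argument $U$. The function $h$ is Lipschitz, $\phi$ vanishes on $\partial B$, and $\nabla\phi(u)=-u$. Integration by parts therefore gives
$$g=\mathbb E[\phi\nabla h],\qquad G=\mathbb E[\phi\,U\nabla h^\top].$$
Taking the trace in the definition of $G$ gives $\operatorname{tr}G=\mathbb Eh-n\mathbb E[\phi h]$.

By convexity, $\Delta_z=h(z)-h(U)-\nabla h(U)^\top(z-U)\ge0$ almost surely. Its weighted mean is
$$\mathbb E[\phi\Delta_z]=h(z)/n-\mathbb E[\phi h]-g^\top z+\operatorname{tr}G.$$
The weight $n\phi$ defines a probability distribution with mean zero, so Jensen's inequality gives $h(0)\le n\mathbb E[\phi h]$. Using this at $z=0$, and the trace identity for general $z$, we obtain
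$$0\le\mathbb E[\phi\Delta_0]\le\operatorname{tr}G,\qquad\mathbb E[\phi\Delta_z]\le\frac{h(z)-\mathbb Eh}{n}-g^\top z+2\operatorname{tr}G.\tag{5}$$

Next, $\Delta_0-\Delta_z=h(0)-h(z)+\nabla h^\top z$ has absolute value at most $2\Gamma\|z\|$. Since $\mathbb E[\phi U]=0$, every unit vector $e$ satisfies
$$e^\top Gz=\mathbb E\big[\phi\,(e^\top U)(\Delta_0-\Delta_z)\big]\le s\,\mathbb E[\phi(\Delta_0+\Delta_z)]+\Gamma\kappa\|z\|.$$
Here we split according to whether $|e^\top U|\le s$, and used Lemma 2 and $\phi\le\frac12$ on the remaining event. Maximize over $e$, divide by $s$, and substitute (5). ∎

*Proof of Lemma 5.* Let $p,q,\ell$ refer to $(V_t,p_t)$, and let $\theta=\theta_t$. The dilation sends $(p,q)$ to $(\theta p,\theta q)$. Convexity of $\ell$ in $q$ gives $\bar\ell_t\le\theta\ell+1-\theta\le\ell$. The determinant term increases by $-\log\theta\le2(1-\theta)$. So $\Phi$ changes by at most
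$$-(1-\theta)\Big[15(\ell-1)+(1+\theta)\big(p^\top q+\tfrac12\|p\|^2\big)-2\Big]\le-(1-\theta)\Big[\ell+\tfrac12\|p\|^2-17\Big],$$
where we used $|p^\top q|\le7\ell$.

If $\theta=1-\epsilon$, this is at most $-\epsilon\ell+17\epsilon$. Otherwise $1-\theta>\epsilon$ and $\|p\|>6$, so it is at most $-\epsilon\ell$. ∎

*Proof of Lemma 6.* Let $p,q,\ell$ now refer to $(\bar V_t,\bar p_t)$. Put $v=\bar V_t(x)=p+q$, so that $\|v\|\le7\ell$. The update sends $(p,q)$ to $(p+a,q+b)$, where
$$a=21\tau\widehat g_t,\qquad b=\eta\widehat G_tv.$$
We use concavity of the square root, and $\log(1+\lambda)\ge\lambda-\lambda^2$ for $|\lambda|\le\frac12$. They show that $\Phi$ changes by at most $J_1+J_2$, where
$$J_1=\Big(\frac{15q}\ell+p\Big)^{\!\top}b+a^\top v-\frac\eta d\operatorname{tr}\widehat G_t,\qquad J_2=\frac{15\|b\|^2}{2\ell}+a^\top b+\frac{\|a\|^2}2+\frac{\eta^2}d\|\widehat G_t\|_F^2.$$

By Lemma 3(a), the conditional means of $\widehat g_t$ and $\widehat G_t$ are the $g$ and $G$ of Lemma 4 for $h=h_t$. Since $\|15q/\ell+p\|\le21$,
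$$\mathbb E_tJ_1\le21\eta\|Gv\|+21\tau g^\top v-\frac\eta d\operatorname{tr}G.$$
Apply Lemma 4 at $z=v/\delta=63ds\,v$ and multiply by $\eta/(3d)$. With Lemma 3(b) and (3), this gives
$$\mathbb E_tJ_1\le-\beta r_t(x)+21\eta\Gamma\kappa\|v\|\le-\beta r_t(x)+11\tau^2\ell.$$

Lemma 3(c) gives $\mathbb E_t\|b\|^2\le(14\tau\ell)^2$ and $\mathbb E_t\|\widehat G_t\|_F^2\le4ds^2$. Since $\|a\|\le21\tau$ and $\ell\ge1$,
$$\mathbb E_tJ_2\le(1470+294+221+4)\,\tau^2\ell=1989\,\tau^2\ell.$$
The two error terms add up to $2000\tau^2\ell=\epsilon\ell$. ∎

### 7.2 Proofs of the counterexamples

*Proof of Proposition 1.* This proof uses Mohri and Yang's notation, with $\mathcal R(x)=-\log(1-x^2)$. Their algorithm draws a uniform sign $u_t$, puts $\alpha_t=\mathcal R''(x_t)^{-1/2}$, plays $y_t=x_t+\delta\alpha_tu_t$, and forms
$$\widehat g_t=\delta^{-1}f_t(y_t)\alpha_t^{-1}u_t.$$
Their pseudocode has $\alpha_t$ in place of $\alpha_t^{-1}$ here, and the argument covers both versions. The optimality condition for their update is
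$$\mathcal R'(x_{t+1})=-\eta\sum_{j\le t}\min\Big\{1,\frac{t-j+2}{k+1}\Big\}\,\widehat g_j.$$
Up to rounding $k$, the two choices of $(\eta,\delta,k)$ are
$$(T^{-11/16},T^{-5/16},T^{1/8})\qquad\text{and}\qquad(T^{-8/13},T^{-5/26},T^{1/13}).$$
With $\gamma=\eta/\delta$, both satisfy
$$k\gamma\to0,\qquad\eta k^2\to0,\qquad T\gamma^2\to\infty,\qquad\eta/\gamma^2\ge T^{1/16}.$$

Let $\xi_t=-\eta\sum_{j<t}\widehat g_j$, and let $\zeta$ be the first $t$ with $|\xi_t|>1$. Whenever $|\mathcal R'(x_t)|\le2$, both $\alpha_t$ and $1-x_t^2$ are $\Theta(1)$. For large $T$, induction on $t<\zeta$ therefore gives $|\mathcal R'(x_t)|\le2$ and
$$\Big|\xi_t-\frac{2x_t}{1-x_t^2}\Big|=O(k\gamma),\qquad|\xi_{t+1}-\xi_t|=\Theta(\gamma),\qquad\mathbb E_t[\xi_{t+1}-\xi_t]=-\eta c_tx_t.\tag{6}$$
Here $c_t$ equals $2$ or $2\alpha_t^2$, according to the version, and all implied constants are absolute.

Suppose $\zeta\le T$. Then over some $j$ consecutive steps ending at $\zeta$, the process $\xi$ keeps its sign, satisfies $|\xi|\ge\frac12$, and moves outward by at least $\frac13$. By (6), each of these steps has inward drift $\Omega(\eta)$. So the martingale part of $\xi$, stopped at $\zeta$, moves by at least $\frac13+\Omega(\eta j)=\Omega(\sqrt{\eta j})$. Azuma's inequality and a union bound over intervals give
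$$\Pr(\zeta\le T)\le2T^2e^{-\Omega(\eta/\gamma^2)}\to0.$$

For $t<\zeta$, (6) also gives $\xi_tx_t=O(x_t^2+k^2\gamma^2)$. Since $\eta k^2\to0$,
$$\mathbb E_t[\xi_{t+1}^2-\xi_t^2]\ge\Omega(\gamma^2)-O(\eta x_t^2).$$
Summing over $t<\min\{\zeta,T+1\}$ yields $4\ge\Omega(T\gamma^2)-O(\eta)\,\mathbb E\sum_tx_t^2$. Hence
$$\mathrm{Reg}_T=\mathbb E\sum_ty_t^2\ge\mathbb E\sum_tx_t^2=\Omega(T\eta/\delta^2).$$
This is $\Omega(T^{15/16})$ for the first choice of parameters and $\Omega(T^{10/13})$ for the second. ∎

*Proof of Proposition 2.* We use the following linear bandit lower bound [Lattimore and Szepesvári, 2020, Theorem 24.2]. Suppose $T\ge d^2$ and a learner on $B$ observes $\vartheta^\top y_t+\xi_t$, with independent standard Gaussian $\xi_t$. Then some $\vartheta\in B$ forces expected regret at least $cd\sqrt T$, where $c>0$ is absolute.

Let $b=2\sqrt{\log T}$, and let $\bar\xi_t$ be $\xi_t$ clipped to $[-b,b]$. The losses
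$$f_t(x)=\frac{\vartheta^\top x+\bar\xi_t+b+1}{2b+2}$$
are affine, $1$-Lipschitz and $[0,1]$-valued. Any BCO algorithm defines a linear bandit learner if we shift and rescale the observations in the same way and truncate them to $[0,1]$.

With probability at least $1-2/T$, no $\xi_t$ is clipped and the two runs coincide. Before rescaling, their expected regrets thus differ by at most $4$. Some fixed realization of $(\bar\xi_t)$ therefore gives an oblivious sequence with regret at least $(cd\sqrt T-4)/(2b+2)$. ∎
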